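# Understanding Single-Head DeltaNet from the Perspective of Memory Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Xu, Ao and Shi argued that a single-head DeltaNet layer turns into a bigram model as its context grows, and suggested that stacking layers might prevent this. We determine how much stacking can help. We work in their setting of linear projections and an invertible key map, with no decay or convolution. We also assume a finite vocabulary, keys of norm at most one, Lipschitz feed-forward blocks and exact arithmetic.

**Revision Capacity**: How often can the network change its prediction for one token by a fixed margin within $T$ tokens? For $L$ layers with bounded weights, the optimal rate is
$$\Theta(T^{\gamma_L}),\qquad \gamma_L=\frac12-\frac1{2^{L+1}-2}.$$
The upper bound holds at every width, and width three attains it.

**Memory Convergence**: What if the weights cannot be tuned to $T$? This costs exactly one layer: the optimal rate is $\Theta(T^{\gamma_{L-1}})$ for $L\ge3$. Two is the least depth at which the memory can fail to converge. On stationary ergodic input, however, every depth converges to a bigram model.

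## 1 Introduction

A DeltaNet layer [2, 3] is an associative memory that corrects itself. It reads the value stored under the current key and writes back the error. Zhong et al. [1] observed what this implies for a single head. When the key projection is invertible, every value is the same linear function of its key, so one fixed matrix answers all keys correctly. A memory that approaches this matrix has nothing left to write, and its output stops depending on the context.

Their analysis identifies the optimum of one layer. They go on to suggest that fluctuations in one layer could be amplified by the next, keeping a deep network away from its optimum. We make that suggestion quantitative by counting *revisions*, that is, substantial changes in the prediction attached to one token. A bigram model makes none. A model that follows a changing fact must make one at every change.

**Revision Capacity.** Each layer has a finite budget of squared error, which limits the network to $O(\sqrt T)$ revisions. This leaves a question:

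- *How much of that allowance can a network of depth $L$ use?*

The exact exponents for $L=1,2,3,4,\dots$ are $0,\frac13,\frac37,\frac7{15},\dots$ (Theorem 1). For a fixed vocabulary and a fixed bound on the weights, each extra layer gains a power of $T$ that no increase in width can supply. No finite depth reaches $\sqrt T$.

**Memory Convergence.** The networks attaining these rates contain small parameters chosen with $T$ in mind. In an infinite context there is no $T$ to tune to, so we ask:

- *Can one fixed network keep learning forever?*

It can, starting at depth two. From depth three onward we find the optimal rate (Theorem 2). This behavior requires nonstationary input: on a stationary ergodic source, the collapse predicted in [1] occurs at every depth (Theorem 3).

Several earlier results concern a single memory. The error budget is classical for the Widrow–Hoff rule [4]. Products of finitely many projections converge in finite dimension [5], and Güntürk and Thao [6] study the total movement of relaxed projections. Kirchheim, Kopecká and Müller [7] bound displacement uniformly in the angles between the subspaces. Their method gives the case $L=1$, and our upper bound uses their extension theorem. Turning a vector through many nearby projections at little loss is the Zeno effect [9], which is also used in [8]. For the delta rule, Hu et al. [10] bound how many writes remain readable, and Sabău [11] bounds how long a write survives. Those works treat retention in one memory with arbitrary values. We treat the ability to overwrite in a stack, where each memory moves the keys of the next. We know of no earlier bound for such stacks below $O(\sqrt T)$, and of no earlier construction with unboundedly many revisions.

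## 2 Memory Revision

*What is the model?* Tokens $x_t$ come from a vocabulary of size $K$ and have embeddings $h_t^0=\mathrm{emb}(x_t)\in\mathbb R^d$. Layer $\ell=1,\dots,L$ has its own weights and a memory starting at $S_0=0$. It computes
$$k_t=W_kh_t^{\ell-1},\qquad q_t=W_qh_t^{\ell-1},\qquad v_t=W_vh_t^{\ell-1},$$
$$u_t=v_t-S_{t-1}k_t,\qquad S_t=S_{t-1}+u_tk_t^\top,\qquad h_t^\ell=F_\ell\big(h_t^{\ell-1}+S_tq_t\big).$$
Here $F_\ell$ is any Lipschitz map. The output is a logit $z_t=\langle w,h_t^L\rangle$, and arithmetic is exact. We add a superscript $\ell$ when the layer needs naming.

Throughout, a **network** is a model of this form that is

- *single-head*: every $W_k$ is square and invertible, as in [1];
- *stable*: $|k_t|\le1$ in every layer on every input.

It has **scale** at most $B\ge1$ if $B$ bounds the embedding norms, $|w|$, the operator norms of $W_k$ and $W_q$, the Frobenius norm of $W_vW_k^{-1}$, and both $|F_\ell(0)|$ and $\mathrm{Lip}(F_\ell)$. We write $\|\cdot\|$ for the Frobenius norm.

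*What do we count?* A network makes $J$ **revisions** on an input if there are positions $t_0<\dots<t_J$, all holding the same token, with
$$|z_{t_j}-z_{t_{j-1}}|\ge2\qquad(j=1,\dots,J).$$
For example, moving from a confident "yes" ($z\ge1$) to a confident "no" ($z\le-1$) is a revision. Any other fixed margin reduces to this one by rescaling $w$.

*Why is there a limit?* Put $E_t=W_vW_k^{-1}-S_t$. Then $u_t=E_{t-1}k_t$, and
$$E_t=E_{t-1}(I-k_tk_t^\top),\qquad \|E_{t-1}\|^2-\|E_t\|^2=(2-|k_t|^2)\,|u_t|^2. \tag{1}$$
Every write spends part of the initial error, which is never replenished. By Cauchy–Schwarz, the memory travels a distance of at most $B\sqrt T$ in $T$ steps.

### 2.1 Revision Capacity

Define
$$\boxed{\gamma_L=\frac12-\frac1{2^{L+1}-2}=\frac{2^L-2}{2^{L+1}-2}.}$$

> **Theorem 1 (Bounded weights).**
>
> **(a)** A network of depth $L$ and scale at most $B$ makes at most $C(L,K,B)\,T^{\gamma_L}$ revisions on any input of length $T$. The constant does not depend on the width.
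>
> **(b)** For each $L\ge2$ there is $B_L$ with the following property. For every $J\ge1$ there are a network of depth $L$ and scale at most $B_L$, and two words $\omega_{+1},\omega_{-1}$ called *lessons*, such that:
>
> - the network has width three, three tokens and one-hidden-layer ReLU blocks;
> - both lessons end in the same token and have length $O_L\big(J^{1+1/(2^{L-1}-1)}\big)$;
> - in every concatenation of $J$ lessons, $bz\ge1$ at the end of each lesson $\omega_b$.
>
> Alternating the lessons gives $\Omega_L(T^{\gamma_L})$ revisions in $T$ tokens, for all large $T$.

Part (b) solves a flip-flop task [12] in which each instruction is repeated until it takes effect. By part (a), the repetition is necessary. To stay teachable for $J$ lessons, a network of bounded scale needs lessons of length of order $J^2$ at depth two, $J^{4/3}$ at depth three and $J^{8/7}$ at depth four.

#### 2.1.1 Vignette 1: How Much Can One Layer Amplify?

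Suppose that the lower layers move each token's key by at most $\delta$. We show that the memory then obeys
$$\boxed{\text{displacement}^2\ \lesssim\ \sum_t|u_t|^2+\delta\sum_t|u_t|.}$$
Over the whole input, the right side totals $O(1+\delta\sqrt T)$. Fluctuations of size $\delta$ can therefore drive at most about $(1+\delta\sqrt T)/\theta^2$ swings of size $\theta$.

This explains the exponent. Let layer $\ell$ swing with amplitude $\theta_\ell$, where $\theta_L\approx1$. The first layer has fixed keys and can afford $\theta_1^{-2}$ swings. Balancing the layers gives
$$J\approx\frac1{\theta_1^2}\approx\frac{\theta_1\sqrt T}{\theta_2^2}\approx\dots\approx\frac{\theta_{L-1}\sqrt T}{\theta_L^2},$$
whose solution is $J\approx T^{\gamma_L}$. Appendix A proves the upper bound. Appendix B builds a stack that meets all these constraints at once.

### 2.2 Memory Convergence

We now fix the network and let $T$ grow. The implied constants may depend on the network.

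> **Theorem 2 (Fixed weights).**
>
> **(a)** On inputs of length $T$, a fixed network of depth $L$ makes $O(1)$ revisions if $L=1$, $O(\log^KT)$ if $L=2$, and $O(T^{\gamma_{L-1}})$ if $L\ge3$. For $L=1$, its memory converges on every infinite input.
>
> **(b)** For each $L\ge3$, some network of depth $L$, with width and vocabulary size $O(L)$, makes $\Omega(T^{\gamma_{L-1}})$ revisions on some input of each large length $T$. It also makes $\Omega(T^{\gamma_{L-1}}/\log^2T)$ revisions on all long prefixes of one infinite input.
>
> **(c)** Some network of depth two makes infinitely many revisions on one infinite input. Its second memory does not converge on that input.

| Depth | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bounded weights, tuned to $T$ | $O(1)$ | $T^{1/3}$ | $T^{3/7}$ | $T^{7/15}$ | $T^{15/31}$ |
| One fixed network | $O(1)$ | unbounded, $O(\log^KT)$ | $T^{1/3}$ | $T^{3/7}$ | $T^{7/15}$ |

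*Table 1: The largest possible number of revisions in $T$ tokens. Powers of $T$ are tight up to constants.*

The lost layer has a concrete job. In our construction, the decaying error of the first layer supplies the small parameters that Theorem 1 stores in the weights.

#### 2.2.1 Vignette 2: What Happens on Stationary Text?

The infinite inputs in Theorem 2 use certain tokens more and more rarely. Stationarity excludes this, and depth then gives no protection.

> **Theorem 3 (Stationary input).** Run a fixed network of any depth on a stationary ergodic token sequence. Almost surely, all its memories converge exponentially fast, and $z_t-g(x_t)\to0$ exponentially fast for some function $g$ on the vocabulary. The function $g$ may depend on the sample path.

The proof is in Appendix C. It needs no assumption on the covariance of the layer inputs.

#### 2.2.2 Vignette 3: Do Kernels or Heads Remove the Limit?

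**Kernel.** Zhong et al. strengthen retrieval by running the delta rule with an exponential kernel. Theorems 1(a), 2(a) and 3 remain true for the single-head, unnormalized form of that rule with a stabilizing gate (Appendix D). In this form, the larger feature space does not improve the exponents.

**Multihead.** Splitting the projections does remove the limit. In width two, take a head whose scalar key is the first input coordinate and whose value and query are the second. The token $(1,b)$ overwrites the memory with $b$, and the token $(0,1)$ reads it. One such layer makes $\Theta(T)$ revisions. A single-head network of any fixed depth makes $o(\sqrt T)$.

## 3 Conclusion

Depth does amplify fluctuations, as [1] suggested, and the exponents $\gamma_L$ measure how far this can go. Our results are asymptotic and concern the idealized architecture of Section 2. Three questions remain open.

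**Two Fixed Layers**: The number of revisions can be unbounded and is at most polylogarithmic. What is its true order?

**Vocabulary Size**: Our constants depend on $K$ and may be very large. At what context length does the hierarchy become visible?

**Approximate Linearity**: Convolutions and nonlinear key maps break the exact linear relation between keys and values. How does the revision rate grow with the size of this mismatch?

# Appendix

## A Derivation of the Upper Bounds

### A.1 Two Properties of the Stack

> **Lemma 1.** There is $\Lambda=\Lambda(L,B)\ge1$ such that:
>
> **(P1)** Every layer satisfies (1), with $u_t=E_{t-1}k_t$, $|k_t|\le1$ and $\|E_0\|\le\Lambda$.
>
> **(P2)** Whenever $x_\tau=x_t$,
> $$|k_t^\ell-k_\tau^\ell|\le\Lambda\max_{\ell'<\ell}\|E_t^{\ell'}-E_\tau^{\ell'}\|,\qquad |z_t-z_\tau|\le\Lambda\max_{\ell'\le L}\|E_t^{\ell'}-E_\tau^{\ell'}\|.$$
> An empty maximum is zero.

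*Proof.* (P1) follows from the definitions and gives $\|S_t\|\le2B$. Hence $|h_t^\ell|\le B+B(1+2B^2)|h_t^{\ell-1}|$, so all hidden states are bounded in terms of $L$ and $B$. Moreover,
$$|h_t^\ell-h_\tau^\ell|\le B(1+2B^2)|h_t^{\ell-1}-h_\tau^{\ell-1}|+B^2|h_\tau^{\ell-1}|\,\|E_t^\ell-E_\tau^\ell\|.$$
Since $h_t^0=h_\tau^0$, induction on $\ell$ gives (P2). ∎

By (P1) and Cauchy–Schwarz, every layer satisfies
$$\sum_{t\le T}|u_t|^2\le\Lambda^2,\qquad\sum_{t\le T}|u_t|\le\Lambda\sqrt T. \tag{2}$$
The rest of this appendix, and Appendix C, use only (P1) and (P2). The keys may lie in any real Hilbert space.

### A.2 Displacement under Moving Keys

We use the following extension theorem from [7]; see also [8].

> **Theorem (Kirchheim–Kopecká–Müller).** Let $V_1,\dots,V_N$ be linear subspaces of $\mathbb R^n$, and let $a,b$ be points of their union with $|b-a|=1$. There is a differentiable $\Phi:\mathbb R^n\to\mathbb R$ such that $\Phi(b)-\Phi(a)=1$, $\nabla\Phi(V_j)\subseteq V_j$ for every $j$, and $\nabla\Phi$ is Lipschitz with a constant depending only on $N$ and $n$.

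The constant is independent of the angles between the subspaces. We need this because the keys of an upper layer can be nearly parallel. The next lemma adapts the potential argument of [7] to keys that move.

> **Lemma 2.** Suppose a layer satisfies (P1), and there are $K$ vectors $a_x$ with $|k_i-a_{x_i}|\le\delta$ for $\tau<i\le t$. Then
> $$\|E_t-E_\tau\|^2\le C_K\sum_{\tau<i\le t}\big(|u_i|^2+\delta\Lambda|u_i|\big).$$

*Proof.* Let $r_i$ be one row of $E_i$, and put $\eta_i=\langle r_{i-1},k_i\rangle$. Then $r_i=r_{i-1}-\eta_ik_i$, and $|r_i|$ is nonincreasing. We may assume $D=|r_t-r_\tau|>0$.

Let $V$ be the span of $r_\tau$, $r_t$ and the $a_x$, so $\dim V\le K+2$. Apply the extension theorem in $V$ to the points $r_\tau/D$ and $r_t/D$. As subspaces take $\{0\}$, the span of each of these two points, and all $V\cap a_x^\perp$. Call the resulting function $\Phi_1$ and put
$$\Phi(\zeta)=D^2\,\Phi_1(P_V\zeta/D),$$
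where $P_V$ is the orthogonal projection onto $V$.

Then $\Phi(r_t)-\Phi(r_\tau)=D^2$, $\nabla\Phi(0)=0$, and $\nabla\Phi$ is $c$-Lipschitz with $c=c(K)$. Also, $\zeta\perp a_x$ implies $\nabla\Phi(\zeta)\perp a_x$. Comparing an arbitrary $\zeta$ with $0$, and with its projection onto $a_x^\perp$, gives
$$|\nabla\Phi(\zeta)|\le c|\zeta|,\qquad|\langle\nabla\Phi(\zeta),a_x\rangle|\le c|\langle\zeta,a_x\rangle|.$$
Consequently,
$$|\langle\nabla\Phi(r_{i-1}),k_i\rangle|\le c|\langle r_{i-1},a_{x_i}\rangle|+c\delta|r_\tau|\le c|\eta_i|+2c\delta|r_\tau|.$$
Taylor's inequality yields
$$\Phi(r_i)-\Phi(r_{i-1})\le|\eta_i|\big(c|\eta_i|+2c\delta|r_\tau|\big)+\tfrac c2\eta_i^2.$$
Summing over $i$ gives $D^2\le2c\sum_i(\eta_i^2+\delta|r_\tau||\eta_i|)$.

Finally, sum over the rows. The numbers $\eta_i$ are the coordinates of $u_i$, so $\sum_{\text{rows}}|r_\tau||\eta_i|\le\|E_\tau\|\,|u_i|\le\Lambda|u_i|$. ∎

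### A.3 Proof of Theorem 1(a)

Take thresholds $0=\theta_0<\theta_1\le\dots\le\theta_L=1/(2\Lambda)$. Cut the positions $1,\dots,T$ into consecutive blocks as follows. If a block starts at $\tau$, the next starts at the first $t>\tau$ with $\|E_t^\ell-E_\tau^\ell\|>\theta_\ell$ for some $\ell$. Charge this cut to the *lowest* such $\ell$, and let $N_\ell$ count the cuts charged to $\ell$.

By (P2), the outputs at two occurrences of a token in one block differ by at most $2\Lambda\theta_L=1$. Every revision therefore crosses a cut, and
$$J\le N_1+\dots+N_L. \tag{3}$$

Consider a cut at $t$ charged to $\ell$, whose block started at $\tau$. Every layer below $\ell$ stays within $\theta_{\ell-1}$ of its state at $\tau$, up to and including time $t$. By (P2), the layer-$\ell$ keys of each token in $(\tau,t]$ lie within $2\Lambda\theta_{\ell-1}$ of the first such key. Lemma 2 gives
$$\theta_\ell^2\le C\sum_{\tau<i\le t}\big(|u_i^\ell|^2+\theta_{\ell-1}|u_i^\ell|\big).$$
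The intervals $(\tau,t]$ are disjoint, so (2) implies
$$N_\ell\le C'\,\frac{1+\theta_{\ell-1}\sqrt T}{\theta_\ell^2}, \tag{4}$$
where $C$ and $C'$ depend only on $K$ and $\Lambda$.

Now choose
$$\alpha=T^{-1/(2^{L+1}-2)},\qquad\theta_\ell=\frac{\alpha^{2^{L-\ell}-1}}{2\Lambda}\quad(1\le\ell\le L). \tag{5}$$
Then $\theta_\ell^{-2}\le\theta_1^{-2}=4\Lambda^2T^{\gamma_L}$. For $\ell\ge2$,
$$\theta_{\ell-1}\sqrt T/\theta_\ell^2=2\Lambda\alpha\sqrt T=2\Lambda T^{\gamma_L}.$$
Substituting into (4) and (3) finishes the proof. ∎

### A.4 Fixed Keys

The next lemma is of a standard kind (compare [5, 6]). We include a proof for completeness.

> **Lemma 3.** Let $A$ be a set of at most $K$ vectors of norm at most one.
>
> **(i)** There is $\rho=\rho(A)<1$ with the following property. If $a_1,\dots,a_n\in A$ span $V$, then $\prod_i(I-a_ia_i^\top)$ preserves $V$, has operator norm at most $\rho$ on $V$, and is the identity on $V^\perp$.
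>
> **(ii)** Suppose a layer satisfies (P1) with all keys in $A$, and let $0<\delta\le\frac12$. Its positions can be cut into $O_{A,\Lambda}(\log^K(1/\delta))$ intervals, on each of which $E_t$ has diameter at most $\delta$.

*Proof.* (i) Only the norm bound needs proof. Apply the factors in turn to a unit vector $r_0\in V$, and put $\Delta=1-|r_n|^2$. By (1), $\sum_i\langle r_{i-1},a_i\rangle^2\le\Delta$. By Lemma 2 with $\delta=0$, $|r_i-r_0|\le\sqrt{C_K\Delta}$. Thus
$$\max_i|\langle r_0,a_i\rangle|\le(1+\sqrt{C_K})\sqrt\Delta.$$
The $a_i$ span $V$, so by compactness the left side has a positive minimum over unit vectors of $V$. Since $A$ has finitely many subsets, $\Delta$ has a positive lower bound depending only on $A$.

(ii) Choose $R=O(\log(1/\delta))$ with $\Lambda\rho^R\le\delta/2$. Let $M_\nu$ be the largest number of pieces needed for an interval whose keys span a space $V$ of dimension at most $\nu$. Clearly $M_0=1$.

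For $V\ne\{0\}$, cut the interval from the left into shortest segments whose keys span $V$, possibly leaving a remainder. After $R$ segments we have $\|E_tP_V\|\le\delta/2$, while $E_tP_{V^\perp}$ is constant. All later positions therefore form one piece. Each earlier segment spans a smaller space once its last position is removed, and the remainder also spans a smaller space. Hence $M_\nu\le(R+1)(M_{\nu-1}+1)$, and $\nu\le K$ gives the claim. ∎

### A.5 Proof of Theorem 2(a)

For $L=1$, the bound is Theorem 1(a). Lemma 2 with $\delta=0$, together with (2), shows that $E_t$ is Cauchy.

For $L\ge2$, repeat the argument of A.3 with $\theta_1=T^{-1/2}/(2\Lambda)$. For $\ell\ge2$, define $\theta_\ell$ by the formula in (5), but with $\alpha=T^{-1/(2^L-2)}$. Then $\theta_2^{-2}=4\Lambda^2T^{\gamma_{L-1}}$, so the thresholds are still nondecreasing.

The first layer has one fixed key per token. Apply Lemma 3(ii) with $\delta=\theta_1$. For a cut charged to layer 1, the positions $\tau$ and $t$ lie in different pieces. Thus $N_1=O(\log^KT)$.

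Since $\theta_1\sqrt T\le1$ and $\alpha\sqrt T=T^{\gamma_{L-1}}$, inequality (4) gives $N_\ell=O(T^{\gamma_{L-1}})$ for every $\ell\ge2$. The result follows from (3) and $\gamma_1=0$. ∎

## B Construction of the Amplifier

We first analyze a cascade of planar delta rules, and then implement it exactly in a network.

### B.1 A Planar Cascade

Fix $L\ge2$ and $0<\alpha\le1$. Put
$$\sigma_\ell=\tfrac12\alpha^{2^{L-\ell}},\qquad\theta_\ell=\sigma_\ell/\alpha.$$
Then $\sigma_1\le\sigma_\ell\le\frac12$ and $\theta_\ell\le\theta_L=\frac12$. For $\ell\ge2$ we have $\theta_{\ell-1}/2=\sigma_\ell\theta_\ell$.

Level $\ell$ holds a pair $(s_\ell,y_\ell)$, initially $(1,0)$. A **step** with input $b\in\{-1,0,1\}$ updates the levels in increasing order. With primes denoting new values,
$$(s_\ell',y_\ell')=(s_\ell,y_\ell)-(\sigma_\ell y_\ell-p_\ell s_\ell)\,(-p_\ell,\sigma_\ell), \tag{6}$$
where $p_1=b\sigma_1\theta_1$ and $p_\ell=y'_{\ell-1}/2$ for $\ell\ge2$. This is update (1) with key $(-p_\ell,\sigma_\ell)$. The **energy** $s_\ell^2+y_\ell^2$ is therefore nonincreasing and at most one.

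Write $Y_\ell=y_\ell/\theta_\ell$ and $Y_0'=b$. Call a state **good** if $|Y_\ell|\le1$ for all $\ell$ and
$$|Y_\ell-s_\ell Y_{\ell-1}|\le(1-\sigma_\ell^2)\frac{2\sigma_1^2}{\sigma_\ell^2}\qquad(2\le\ell\le L).$$
The initial state is good.

> **Lemma 4.** Start from a good state.
>
> **(i)** A step preserves goodness, lowers each energy by at most $8\sigma_1^2\theta_1^2$, and changes each $s_\ell$ by at most $\frac18$.
>
> **(ii)** Let $n=L\lceil2L/\sigma_1^2\rceil$. If all $s_\ell$ stay at least $\frac12$, then $n$ steps with the same $b=\pm1$ end with $bY_L\ge4^{-L}$.
>
> **(iii)** After $Lm$ steps with $b=0$, we have $|Y_\ell|\le Le^{-\sigma_1^2m}$ for all $\ell$.

*Proof.* At every level, $p_\ell=\sigma_\ell\theta_\ell Y'_{\ell-1}$. With $\xi_\ell=Y_\ell-s_\ell Y'_{\ell-1}$, update (6) becomes
$$Y_\ell'=Y_\ell-\sigma_\ell^2\xi_\ell=(1-\sigma_\ell^2)Y_\ell+\sigma_\ell^2s_\ell Y'_{\ell-1},\qquad s_\ell'=s_\ell+\sigma_\ell^2\theta_\ell^2Y'_{\ell-1}\xi_\ell. \tag{7}$$

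(i) The convex combination in (7) gives $|Y'_\ell|\le1$. We claim that $|\xi_\ell|\le2\sigma_1^2/\sigma_\ell^2$, and hence $|Y'_\ell-Y_\ell|\le2\sigma_1^2$. For $\ell=1$ the claim reads $|\xi_1|\le2$, which is clear. For $\ell\ge2$, goodness and induction give
$$|\xi_\ell|\le|Y_\ell-s_\ell Y_{\ell-1}|+|Y'_{\ell-1}-Y_{\ell-1}|\le(1-\sigma_\ell^2)\frac{2\sigma_1^2}{\sigma_\ell^2}+2\sigma_1^2=\frac{2\sigma_1^2}{\sigma_\ell^2}.$$
By (7),
$$Y'_\ell-s'_\ell Y'_{\ell-1}=\big(1-\sigma_\ell^2-\sigma_\ell^2\theta_\ell^2(Y'_{\ell-1})^2\big)\xi_\ell.$$
The factor lies in $[0,1-\sigma_\ell^2]$, so the new state is good. By (1), the energy falls by at most
$$2(\sigma_\ell\theta_\ell\xi_\ell)^2\le8\sigma_1^4/\alpha^2=8\sigma_1^2\theta_1^2.$$
Finally, $|s'_\ell-s_\ell|\le2\sigma_\ell^2\theta_\ell^2\le\frac18$.

(ii) Put $m=\lceil2L/\sigma_1^2\rceil$. We show by induction that $bY_\ell\ge4^{-\ell}$ from step $\ell m$ onward. Let $\mu=4^{1-\ell}$. In each step after step $(\ell-1)m$ we have $bY'_{\ell-1}\ge\mu$, so (7) gives
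$$bY'_\ell-\mu/2\ge(1-\sigma_\ell^2)(bY_\ell-\mu/2).$$
The quantity $bY_\ell-\mu/2$ starts at no less than $-\frac32$. After $m$ or more further steps, it is at least $-\frac32e^{-2L}\ge-4^{-L}\ge-\mu/4$. Thus $bY_\ell\ge\mu/4$.

(iii) If $|Y'_{\ell-1}|\le\mu$, then (7) gives $|Y'_\ell|-\mu\le(1-\sigma_\ell^2)(|Y_\ell|-\mu)$. The same induction shows $|Y_\ell|\le\ell e^{-\sigma_1^2m}$ from step $\ell m$ onward. ∎

The hypothesis of (ii) holds as long as each level has lost at most $\frac12$ of its energy. Indeed, $|y_\ell|\le\frac12$ then forces $s_\ell^2\ge\frac14$. Since $s_\ell$ starts at $1$ and moves by at most $\frac18$ per step, it stays at least $\frac12$.

A lesson consists of $n\le3L^2/\sigma_1^2$ steps with the same $b=\pm1$. Thus
$$\text{steps per lesson}=\Theta_L\big(\alpha^{-2^L}\big),\qquad\text{energy lost per lesson}\le6L^2\alpha^{2^L-2}. \tag{8}$$

### B.2 Proof of Theorem 1(b)

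Use width three and the tokens $[+1]$, $[-1]$ and $[?]$. In every layer set
$$W_k=I,\qquad W_q=e_3e_1^\top,\qquad W_v=-e_3e_2^\top.$$
Then $E_t=-e_3r_t^\top$, where $r_0=e_2$ and $r_t=r_{t-1}-\langle r_{t-1},k_t\rangle k_t$. Write $r_t=(c,s,y)$. Since $S_t=e_3(r_t-e_2)^\top$, the memory returns
$$S_tq_t=\langle e_1,k_t\rangle\,y\,e_3.$$

We arrange that the input to layer $\ell$ is
$$(\tfrac12,-p_\ell,\sigma_\ell)\ \text{ on }[b],\qquad(-1,0,0)\ \text{ on }[?]. \tag{9}$$
For $\ell=1$, this defines the embeddings. Given (9), the argument $g$ of $F_\ell$ is $(\frac12,-p_\ell,\sigma_\ell+y/2)$ on $[b]$ and $(-1,0,-y)$ on $[?]$.

Define the gate
$$G(f,a)=\mathrm{ReLU}(a+2f-2)-\mathrm{ReLU}(-a+2f-2).$$
It equals $a$ when $f=1$, and vanishes when $f\le0$ and $|a|\le2$. For $\ell<L$, put
$$F_\ell(g)=\big(g_1,\ G(2g_1,\sigma_\ell-g_3),\ G(2g_1,\sigma_{\ell+1})\big).$$
This produces (9) for layer $\ell+1$, with $p_{\ell+1}=y/2$. It is a one-hidden-layer ReLU block, and can be written in residual form using $g=\mathrm{ReLU}(g)-\mathrm{ReLU}(-g)$. Let $F_L$ be the identity and $w=-2\cdot4^Le_3$. On $[?]$, the output is then $z=4^LY_L$.

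On every input $|y|\le1$, so all keys have norm at most one. The scale is bounded in terms of $L$ alone.

Suppose $c=0$ in every layer. The token $[b]$ changes $(s,y)$ exactly as in (6). A following $[?]$ resets $c$ to zero and leaves $(s,y)$ alone. The word $[b][?]$ therefore performs one step of the cascade.

Set $\omega_b=([b][?])^n$ and $\alpha=(12L^2J)^{-1/(2^L-2)}$. By (8), any $J$ lessons lose at most $\frac12$ of each energy. Lemma 4(ii) gives $bz\ge1$ at the end of every lesson. Each lesson has length $O_L(J^{2^L/(2^L-2)})$, which is the stated bound, and the total length is $O_L(J^{1/\gamma_L})$. ∎

### B.3 Proof of Theorem 2(b)

For $L\ge2$, we build a fixed network with layers $0,1,\dots,L$ that attains the exponent $\gamma_L$. Its depth is $L+1$, so this proves the statement.

**Generating the parameters.** The vocabulary consists of $[-1],[0],[+1],[?]$, clearing tokens $R_1,\dots,R_L$, and dial tokens $D_0,\dots,D_L$. Extend $e_1,e_2,e_3$ by basis vectors $f_0,\dots,f_L$ and by one marker basis vector for each non-dial token. Embed non-dial tokens as their markers, and $D_i$ as $f_i/\sqrt2$.

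Let $\lambda\le\frac14$ be a power of two with $L\lambda^2\le\frac14$. In layer 0, take $W_k=I$ and $W_v=-\lambda\sum_if_if_i^\top$. Let $W_q$ send the marker of each $[b]$ to $\sum_if_i$, and all other basis vectors to zero. Then
$$E_t^0=-\sum_i\mu_if_if_i^\top.$$
Each $\mu_i$ starts at $\lambda$, is halved by $D_i$, and is unchanged by every other token.

On $[b]$, the $f_i$-coordinate of the argument of $F_0$ is $\mu_i-\lambda$. Using gates $G$ controlled by the markers, let $F_0$ output
$$[b]\mapsto\tfrac12e_1-b\mu_0e_2+\mu_1e_3+\sum_{i=1}^L\mu_if_i,\qquad[?]\mapsto-e_1,\qquad R_i\mapsto f_i,\qquad D_i\mapsto0.$$

Layers $1,\dots,L$ are those of B.2, with $W_k=I$ on the larger space. Each $F_\ell$ with $\ell<L$ now also copies the $f$-coordinates. It uses coordinates $f_\ell$ and $f_{\ell+1}$ in place of the constants $\sigma_\ell$ and $\sigma_{\ell+1}$. In these layers the key of $[b]$ has squared norm at most $\frac34+L\lambda^2\le1$, so the network is stable.

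In layers $1,\dots,L$, dial tokens have key zero, and $R_i$ resets the $f_i$-coordinate of $r_t$ to zero. Hence the word $[b]R_1\cdots R_L[?]$ performs one exact step (6), with $\sigma_\ell=\mu_\ell$ and $p_1=b\mu_0$.

For $\alpha=2^{-j}$ with $j$ large, the required values $\sigma_1\theta_1,\sigma_1,\dots,\sigma_L$ are powers of two below $\lambda$. They decrease with $j$, and $O_L(j)$ dial tokens set them.

**One input for each length.** Set the dials to $\alpha=2^{-j}$ and give $\lfloor\alpha^{-(2^L-2)}/(12L^2)\rfloor$ alternating lessons. By (8), all of them succeed, and the input has length $\Theta_L(\alpha^{-(2^{L+1}-2)})$. Choose the largest $j$ for which it fits in $T$ tokens, and pad at the end. This gives $\Omega_L(T^{\gamma_L})$ revisions.

**One infinite input.** Run stages $j=j_0,j_0+1,\dots$. In stage $j$, set $\alpha=2^{-j}$, give
$$J_j=\big\lfloor2^{j(2^L-2)}/j^2\big\rfloor$$
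alternating lessons, and then rest with $b=0$.

Passing to the next stage divides each $\theta_\ell$ by at most $2^{2^L}$, and the next $\sigma_1$ is $2^{-O_L(j)}$. By Lemma 4(iii), a rest as long as $O_L(j)$ lessons ensures $|Y_\ell|\le\sigma_1^2$ in terms of the new parameters. Then $|Y_\ell-s_\ell Y_{\ell-1}|\le2\sigma_1^2$. Since $\sigma_\ell^2\le\frac14$, the next stage starts in a good state.

By (8), stage $j$ loses energy $O_L\big((J_j+j)2^{-j(2^L-2)}\big)=O_L(j^{-2})$. For large $j_0$ the total is at most $\frac12$, so every lesson succeeds.

Stage $j$ has length $\Theta_L(2^{j(2^{L+1}-2)}/j^2)$. A prefix of length $T$ ending in stage $j+1$ therefore has $T=O_L(2^{j(2^{L+1}-2)})$ and $j=O_L(\log T)$. It contains at least $J_j-1=\Omega_L(T^{\gamma_L}/\log^2T)$ revisions. ∎

### B.4 Proof of Theorem 2(c)

Use the architecture of B.3 with $L=1$ and two changes. Embed $D_0$ as $\sqrt{2/3}\,f_0$, so that it divides $\mu_0$ by three. On $[+1]$, let $F_0$ produce $p_1=\mu_0-\mu_1$. The network remains stable, and $z=8y$ on $[?]$.

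Repeating $[+1]R_1[?]$ drives $(s,y)$ toward its orthogonal projection onto the line $y=(\mu_0/\mu_1-1)s$. Since $\log2/\log3$ is irrational, the numbers $2^i3^{-i'}$ with integers $i,i'\ge0$ are dense in $(0,\infty)$. At any time, further dial tokens can thus bring the slope arbitrarily close to any value in $[-\frac12,\frac12]$. So a finite word can approximate the projection onto any such line to any accuracy.

First consider exact projections, starting from $(1,0)$ on the line of slope zero. Sweep $j\ge1$ turns the line to slope $(-1)^j/2$ in $N_j=2^{j+1}$ equal angles, projecting after each turn. Since $2\arctan\frac12<1$, the sweep multiplies the norm by at least
$$\cos^{N_j}(1/N_j)\ge1-2^{-j-2}.$$
The norm therefore stays at least $\frac34$, and sweep $j$ ends with $(-1)^jy\ge3/(4\sqrt5)>\frac13$.

Now implement these projections with errors summing to at most $\frac1{12}$. Projections are nonexpansive, so sweep $j$ still ends with $(-1)^jy\ge\frac14$. This gives infinitely many revisions. The first memory converges by Theorem 2(a), so by (P2) the second cannot. ∎

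## C Convergence on Stationary Input

We prove Theorem 3. Almost surely, only tokens of positive probability occur. Cut the input from the left into **rounds**, the shortest segments containing all these tokens.

By ergodicity, a window of some fixed length contains all these tokens with positive probability. By Birkhoff's theorem, such windows almost surely have positive density. Each contains the end of a round. Hence, for some $c\in(0,1]$, at least $ct$ rounds are complete by every large time $t$. Fix such an input.

We use induction on $\ell$. Suppose the memories below layer $\ell$ converge exponentially, which is vacuous for $\ell=1$. By (P2), there are vectors $a_x$ of norm at most one, and $\varepsilon>0$, with
$$|k_t^\ell-a_{x_t}|=O(e^{-\varepsilon t}).$$
Let $V$ be their span. For large $t$, put $\tau=\lfloor ct/2\rfloor$ and take any $t'\ge t$.

Replace $k_i^\ell$ by $a_{x_i}$ for $\tau<i\le t'$. All update factors are contractions, so this changes $E_{t'}^\ell$ by at most
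$$2\Lambda\sum_{i>\tau}|k_i^\ell-a_{x_i}|=O(e^{-\varepsilon\tau}).$$
The interval $(\tau,t']$ contains at least $ct/2$ complete rounds. By Lemma 3(i), the modified state is within $\Lambda\rho^{ct/2}$ of $E_\tau^\ell P_{V^\perp}$.

All states $E_{t'}^\ell$ with $t'\ge t$ thus lie in one ball whose radius is exponentially small in $t$. This completes the induction. The assertion about $z_t$ follows from (P2). ∎

## D Re-examining the Assumptions

**Linear kernel.** Consider the unnormalized kernel delta rule of [1], with a constant gate $\beta\in(0,1]$:
$$\tilde u_t=\beta\Big(v_t-\sum_{i<t}e^{\langle k_i,k_t\rangle}\tilde u_i\Big),\qquad o_t=\sum_{i\le t}e^{\langle k_i,q_t\rangle}\tilde u_i.$$
Use $o_t$ in place of $S_tq_t$, keep $W_k$ invertible, and replace stability by $\beta e^{|k_t|^2}\le1$.

Let $\phi(k)=(k^{\otimes m}/\sqrt{m!})_{m\ge0}$ and $S_t=\sum_{i\le t}\tilde u_i\phi(k_i)^\top$. Let $S^*$ apply $W_vW_k^{-1}$ to the degree-one block, so that $v_t=S^*\phi(k_t)$. Then $E_t=S^*-S_t$ satisfies (P1) with the key $\sqrt\beta\,\phi(k_t)$.

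We have $|\phi(k)|^2=e^{|k|^2}$, and the derivative of $\phi$ along a unit vector has squared norm at most $e^{|k|^2}(1+|k|^2)$. So $\phi$ is bounded and Lipschitz on bounded sets, uniformly in the dimension. The proof of Lemma 1 then gives (P2). Theorems 1(a), 2(a) and 3 therefore hold for this rule. We make no claim about its softmax-normalized form.

**Invertible keys.** The upper bounds use invertibility only to obtain $v_t=S^*k_t$ for one fixed matrix $S^*$. They hold equally for rectangular projections with $W_v=S^*W_k$, with $\|S^*\|$ entering the scale. This includes a head that shares its key and value projections.
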